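# EXACTLY MINIMAX DIFFUSION-KERNEL TWO-SAMPLE TESTS IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel two-sample tests attain minimax rates, which leaves open whether another kind of test could need far fewer observations. We show that, asymptotically and over Hölder alternatives, none can. On any closed Riemannian manifold, for any smoothness order, and for separation in total variation or any $L^r$ norm with $1\le r\le2$, we determine the limiting minimax power and attain it with spatially weighted diffusion kernels. The answer involves an explicit functional of the sampling density and one constant, defined by a variational problem over stationary random fields. When the spatial scale is unknown, one resampling-free martingale test with finite-sample level attains the exact detection boundary for all these orders, norms and sampling densities at once. Its sequential version is also exactly optimal, and an unknown horizon costs a factor $\sqrt2$ in sample size. For embedded manifolds, neither the geometry nor the dimension has to be known. Diffusion kernels without spatial weights lose a factor that is unbounded over sampling densities.

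## 1 INTRODUCTION

The arrival directions of cosmic rays are points on the sphere, recorded with uneven exposure and searched for structure at an unknown angular scale (Faÿ et al., 2013). Comparing two energy bands is a two-sample problem in which observations are scarce and accumulate over years. A test that needs seven times as many events as another is then a poor substitute, even if the two share a convergence rate. Given independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ on a compact manifold, we ask how many observations the best test of $P=Q$ needs, and whether a kernel test is that good.

The maximum mean discrepancy (MMD) compares the samples through a quadratic form (Gretton et al., 2012). Its martingale version avoids resampling (Balsubramani and Ramdas, 2016; Chatterjee and Ramdas, 2026), and several kernels can be combined through their covariance (Chatterjee and Bhattacharya, 2025). Anonymous (2027), our starting point, brings these tools to diffusion kernels and characterizes when more diffusion improves local efficiency. That analysis compares members of a fixed kernel family with one another. It leaves increasingly fine alternatives and unknown geometry open.

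Comparison with all tests is understood mainly up to constants. Minimax rates for smooth densities go back to Ingster (1987); see Arias-Castro et al. (2018) for two samples. Kernel tests attain these rates (Li and Yuan, 2024; Schrab et al., 2023; Choi et al., 2026), with the iterated-logarithm cost of adaptation found by Spokoiny (1996). Cheng and Xie (2024) give detection guarantees on manifolds. For goodness of fit, Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) identify the dependence on the null density, again up to constants.

Exact results require special structure. For ellipsoids and other sequence-space bodies, the problem separates across coordinates (Ermakov, 1990; Ingster and Suslina, 2003), as it does for discrete uniformity testing (Gupta and Price, 2022). For Hölder balls with sup-norm separation, it reduces to one optimal bump (Lepski and Tsybakov, 2000; Rohde, 2011). Neither reduction applies to a Hölder ball with total-variation or $L^2$ separation. To our knowledge, no exact result was available there, even on the circle with known smoothness.

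We replace coordinates and bumps by stationary random fields. Magnifying a sequence of alternatives around a random point produces such a field, and the best kernel measures the $L^2$ norm of its covariance. Conversely, any such field can be cut into independent patches, giving a prior against which no test extracts more than that norm. The magnification device is borrowed from multiscale variational problems (Alberti and Müller, 2001). Covariance aggregation of neighboring diffusion times then finds the best kernel without solving the variational problem. Sections 2 and 3 give the method and results, and the appendix contains all proofs.

## 2 METHODOLOGY

### 2.1 GEOMETRIC SETUP AND ALTERNATIVES

Let $M$ be a closed, connected, smooth Riemannian manifold of dimension $d\ge1$. Densities, integrals and norms refer to unnormalized Riemannian volume. Let $k_a$ be the kernel of $e^{a\Delta}$, let $\varphi_0=1,\varphi_1,\dots$ be an orthogonal basis of Laplace eigenfunctions, and put $G_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/4t}$ on $\mathbb R^d$.

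Fix $s>0$, $r\in[1,2]$ and a continuous positive density $p_0$. With $m=\lceil s\rceil-1$, the Hölder seminorm is

$$[f]_s=\sup\frac{|\nabla^mf(x)-\nabla^mf(y)|}{\operatorname{dist}(x,y)^{s-m}}.$$

The supremum is over pairs closer than half the injectivity radius, and tensors are compared by parallel transport. On $\mathbb R^d$ it is over all pairs. The alternatives of size $\rho$ and spatial scale $h$ are the pairs of densities

$$\mathcal A(\rho,h)=\left\{(p,q):\ \tfrac{p+q}2=p_0,\quad\|p-q\|_r\ge\rho,\quad[p-q]_s\le\rho h^{-s}\right\}.$$

A Hölder ball of radius $R$ corresponds to $h=(\rho/R)^{1/s}$. For $r=1$, the separation is twice the total-variation distance.

### 2.2 LOCALIZED PREDICTABLE-WITNESS STATISTIC

At scale $h$ we use the $L^2$ kernels

$$K_{it}(x,y)=\tfrac12\{\varphi_i(x)+\varphi_i(y)\}\,k_{th^2}(x,y),\qquad0\le i<L,\quad1\le t\le L.$$

For $b\in\mathbb R^{L^2}$, write $K_b=\sum b_{it}K_{it}$. This kernel is symmetric but need not be positive definite. Its local profile and a norm measuring its null variance are

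$$W_b(x,z)=\sum_{i,t}b_{it}\varphi_i(x)G_t(z),\qquad\|b\|_*^2=\int_M\int_{\mathbb R^d}W_b(x,z)^2p_0(x)^2\,dz\,dx.$$

Pair the observations as $Z_v=(X_v,Y_v)$. Let $\boldsymbol H(Z_u,Z_v)$ collect the contrasts

$$K(X_u,X_v)-K(X_u,Y_v)-K(Y_u,X_v)+K(Y_u,Y_v)$$

over $K=K_{it}$, and set

$$\boldsymbol D_v=\sum_{u<v}\boldsymbol H(Z_u,Z_v),\qquad\boldsymbol S_n=\sum_{v\le n}\boldsymbol D_v,\qquad\boldsymbol\Sigma_n=\sum_{v\le n}\boldsymbol D_v\boldsymbol D_v^\top.$$

The single-kernel statistic is $T_n(b)=b^\top\boldsymbol S_n/(b^\top\boldsymbol\Sigma_nb)^{1/2}$. The increments are row sums, whereas Anonymous (2027) uses row averages.

### 2.3 MULTISCALE AND SEQUENTIAL TESTS

For a ridge parameter $\kappa>0$, define

$$Q_n(h,L,\kappa)=\tfrac12\boldsymbol S_n^\top(\boldsymbol\Sigma_n+\kappa I)^{-1}\boldsymbol S_n-\tfrac12\log\det(I+\boldsymbol\Sigma_n/\kappa).$$

This is the logarithm of the self-normalized mixture of de la Peña et al. (2009). For $j\ge1$, put

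$$h_j=e^{-j/\log(j+2)},\qquad\kappa_{j,n}=\frac{n^2h_j^{-d}}{\log(j+2)},\qquad w_j=\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}.$$

The weights sum to one. The *fixed-sample test* rejects if

$$Q_n(h_j,L,\kappa_{j,n})\ge\log\frac1{\alpha w_jw_L}\quad\text{for some }j\le\log^2n,\ L\le\log n.\tag{1}$$

The *sequential test* rejects at the first $n\ge3$ for which, with $k=\lceil\log_2n\rceil$,

$$Q_n(h_j,L,\kappa_{j,2^k})\ge\log\frac1{\alpha w_jw_Lw_k}\quad\text{for some }j\le\log^2n,\ L\le\log n.\tag{2}$$

Neither test uses $s$, $r$, $p_0$, $\rho$ or $h$.

## 3 THEORETICAL RESULTS

We first identify the best worst-case signal of a kernel, then compare with all tests at a known scale, and finally remove knowledge of the scale, the horizon and the geometry. Proofs appear in Sections A to E.

### 3.1 SHARP KERNEL INEQUALITY AND FIXED-SCALE POWER

Call a stationary random field $F$ on $\mathbb R^d$ *admissible* if $[F]_s\le1$ almost surely and $\mathbb EF(0)^2<\infty$. Write $C_F(z)=\mathbb EF(0)F(z)$ and

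$$\tau=\tau(s,r,d)=\inf\left\{\int_{\mathbb R^d}C_F(z)^2\,dz:\ F\text{ admissible},\ \mathbb E|F(0)|^r=1\right\}.\tag{3}$$

Then $0<\tau<\infty$ by Lemma A.2. Define

$$\gamma=\frac{2rs}{(4-r)s+d},\qquad c_*=\frac{\sqrt\tau}{\|p_0\|_\gamma},\qquad\mathcal I(n,\rho,h)=\frac{c_*^2\,n^2\rho^4h^d}{16},$$

where $\|p_0\|_\gamma=(\int p_0^\gamma)^{1/\gamma}$. The exponent $\gamma$ is the one in the local rates of Chhor and Carpentier (2021). The quantity $\mathcal I$ measures the information available against the hardest alternatives.

**Proposition 3.1** (Sharp kernel inequality)**.** *Let $\epsilon\in(0,1)$.*

*(a) There are $L$ and $\eta>0$ such that, for every small $h$, some $b$ with $\|b\|_*=1$ satisfies*

$$\langle K_bf,f\rangle\ge(1-\epsilon)c_*+\eta\|f\|_2^2\qquad\text{whenever }\|f\|_r=1,\ [f]_s\le h^{-s}.$$

*(b) There is $C$ such that, for every small $h$, a random function $f=\sum_jf_j$ exists with the following properties. The $f_j$ are independent, symmetric in law, have integral zero, and are supported in disjoint deterministic cells of volume at most $Ch^d$. Always $[f]_s\le h^{-s}$ and $\|\nabla^kf\|_\infty\le Ch^{-k}$ for $0\le k\le m+1$. Moreover, $\mathbb P(\|f\|_r\ge1)\to1$ as $h\to0$, and an independent copy $f'$ satisfies*

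$$\mathbb E\left(\int\frac{ff'}{p_0}\right)^2\le(1+\epsilon)^2c_*^2h^d.$$

Part (a) supplies a kernel and part (b) a prior. Because their constants agree, they determine the minimax power. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}$ its $(1-\alpha)$ quantile.

**Theorem 3.2** (Exact minimax power)**.** *Fix $\alpha\in(0,1)$. Suppose $h_n\to0$, $n^2h_n^d\to\infty$ and $\mathcal I(n,\rho_n,h_n)\to\mathcal I\in(0,\infty)$. Then*

$$\sup_\psi\ \inf_{(p,q)\in\mathcal A(\rho_n,h_n)}\mathbb P_{p,q}(\psi\text{ rejects})\ \longrightarrow\ \Phi\big(\sqrt{2\mathcal I}-z_{1-\alpha}\big),$$

*where the supremum is over all tests of level $\alpha$ at $p=q=p_0$. One-sided tests based on $T_n(b)$ come arbitrarily close to this limit.*

For a fixed Hölder radius, the assumptions hold at the usual rate $\rho_n\asymp n^{-2s/(4s+d)}$ for every $s>0$. This includes $s<d/4$, where most regions of diameter $h_n$ contain no observation.

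### 3.2 UNKNOWN SCALE AND UNKNOWN HORIZON

Fix $0<a_1<a_2<2/d$ and let $h$ range over $[N^{-a_2},N^{-a_1}]$. The level may depend on $N$, provided $\log(1/\alpha)\le N^{o(1)}$. We consider two problems.

- In the *fixed-sample problem*, $n=N$ and $\ell_N=\log(1/\alpha)+\log\log N$.
- In the *sequential problem*, $n$ ranges over $[N,N^2]$ and $\ell_N=\log(1/\alpha)+2\log\log N$. A test is a stopping rule, and its level is the probability of ever rejecting.

Let $\Pi_N(\psi,\theta)$ be the infimum of the probability that $\psi$ rejects by time $n$. The infimum is over these $(n,h)$, all $\rho$ with $\mathcal I(n,\rho,h)\ge\theta\ell_N$, and all $(p,q)\in\mathcal A(\rho,h)$.

**Theorem 3.3** (Exact adaptive and sequential boundaries)**.** *Let $\psi^*$ be test (1) in the fixed-sample problem and test (2) in the sequential problem.*

*(i) For every law $P=Q$, the test $\psi^*$ rejects with probability at most $\alpha$.*

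*(ii) For every $s$, $r$, $p_0$ and $\theta>1$, one has $\Pi_N(\psi^*,\theta)\to1$.*

*(iii) For $0<\theta<1$, any tests $\psi_N$ of level $\alpha$ at $p=q=p_0$ satisfy $\Pi_N(\psi_N,\theta)\le\alpha+o(1)$, even if they use $s$, $r$ and $p_0$.*

Once the scale is unknown, ignorance of the smoothness, the norm and the sampling density costs nothing further at first order. The iterated logarithm for the scale adds to the classical one for the horizon (Farrell, 1964). Since $\mathcal I$ is quadratic in $n$, continuous monitoring at a fixed level costs exactly a factor $\sqrt2$ in observations.

The usual formulation of adaptation fixes the radius $R$ and varies $s$. Put

$$\rho_n^*(s)=\left\{\frac{16\,R^{d/s}\,\|p_0\|_\gamma^2\,\log\log n}{\tau(s,r,d)\,n^2}\right\}^{s/(4s+d)}.$$

**Corollary 3.4** (Unknown smoothness)**.** *Fix $\alpha$, $R$ and a compact nondegenerate interval $J\subset(0,\infty)$ containing no integer. Consider all pairs with $p+q=2p_0$ such that $[p-q]_s\le R$ and $\|p-q\|_r\ge c\rho_n^*(s)$ for some $s\in J$. If $c>1$, the worst-case power of (1) tends to one. If $c<1$, that of every level-$\alpha$ test is at most $\alpha+o(1)$.*

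### 3.3 GEOMETRY AND LOCALIZATION

Estimating the Laplacian turns out to be unnecessary.

**Corollary 3.5** (Unknown manifold)**.** *Let $M\subset\mathbb R^D$ carry the induced metric. Replace $k_a$ by $(4\pi a)^{-d/2}e^{-|x-y|^2/4a}$ and the eigenfunctions by the ambient monomials. Run the test for each candidate dimension $1,\dots,D$ at level $\alpha/D$, and reject if any run does. Then parts (i) and (ii) of Theorem 3.3 still hold.*

The spatial weights, however, cannot be omitted.

**Proposition 3.6** (Loss without spatial weights)**.** *Under the assumptions of Theorem 3.2, consider the one-sided test whose kernel is a fixed nonzero finite real combination of the $k_{th^2}$, $t>0$. Its worst-case power is at most $\Phi(\mathrm{eff}(p_0)\sqrt{2\mathcal I}-z_{1-\alpha})+o(1)$, where*

$$\mathrm{eff}(p_0)=\operatorname{vol}(M)^{1/2-1/\gamma}\,\frac{\|p_0\|_\gamma}{\|p_0\|_2}.$$

Such a test needs at least $1/\mathrm{eff}(p_0)$ times the optimal sample size. Since $\gamma<2$, this factor exceeds one unless $p_0$ is uniform. For Lipschitz differences on $\mathbb S^2$ separated in total variation, $\gamma=2/5$. A von Mises–Fisher density with concentration $\varkappa$ then gives

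$$\mathrm{eff}(p_0)=\left\{\frac{\sinh(2\varkappa/5)}{2\varkappa/5}\right\}^{5/2}\left\{\frac{\sinh2\varkappa}{2\varkappa}\right\}^{-1/2}.$$

This is about $0.133$ at $\varkappa=5$ and tends to zero as $\varkappa\to\infty$.

## 4 CONCLUDING REMARKS

For smooth differences separated in total variation, the best kernel statistic is asymptotically the best test. Neighboring diffusion times are nearly redundant individually, but their span approximates the optimal kernel, and covariance aggregation recovers it. Spatial weights account for uneven sampling, while knowledge of the intrinsic geometry has no first-order value.

We have not evaluated $\tau$ in closed form, although the adaptive tests do not require it. The power statements are asymptotic. At conventional levels $\ell_N$ grows very slowly, so the lower-order penalties in (1) may matter in practice, and we report no simulations. Vanishing or unbounded sampling densities are not covered.

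## AI USE STATEMENT

This manuscript, including its proofs, was written by a generative AI system.

## A PRELIMINARY BOUNDS AND MARTINGALE TOOLS

Constants may change between lines but do not depend on $n$, $h$ or the alternative. Put $\beta=4+d/s$, so that $\gamma=2r/(\beta-r)$, and let

$$\mathcal F_h=\{f:\|f\|_r=1,\ [f]_s\le h^{-s}\}.$$

We use two standard heat-kernel facts (Grigor'yan, 2009; Rosenberg, 1997):

$$k_a(x,y)\le Ca^{-d/2}e^{-\operatorname{dist}(x,y)^2/(Ca)}\quad(a\le1),\qquad h^dk_{th^2}(x,\exp_xhz)\to G_t(z).\tag{4}$$

The convergence, as $h\to0$, is uniform in $x$ and bounded $z$.

**Lemma A.1** (Hölder estimates)**.** *Let $B\subset\mathbb R^d$ be a closed ball or cube, and let $[\cdot]_{s,B}$ use pairs in $B$.*

*(i) For every $\eta>0$, $\|F\|_{C^m(B)}\le\eta[F]_{s,B}+C_\eta\|F\|_{L^1(B)}$.*

*(ii) Suppose a metric $g$ on the concentric double of $B$ is within a sufficiently small $\eta$ of the Euclidean metric in $C^{m+2}$. Then its seminorm satisfies*

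$$\big|[F]^g_{s,B}-[F]_{s,B}\big|\le C_B\,\eta\,\big([F]_{s,B}+\|F\|_{L^1(B)}\big).$$

*(iii) If $t\ge1$ and $th^2\le1$, every $f\in\mathcal F_h$ splits as $f^\flat+f^\sharp$ with*

$$\|f^\flat\|_\infty\le Ct^{s/2},\qquad\|f^\sharp\|_2^2\le C\langle e^{th^2\Delta}f,f\rangle,$$

*where $C$ does not depend on $t$.*

*Proof.* Part (i) is Ehrling's inequality for the compact embedding of the Hölder space in $C^m(B)$.

For (ii), write $\nabla^mF=D^mF+\sum_{k<m}a_kD^kF$ with $\|a_k\|_{C^1}\le C\eta$. Parallel transport from $z'$ to $z$ differs from the identity by at most $C\eta|z-z'|$. Lengths and tensor norms change by a factor $1+O(\eta)$. The two seminorms therefore differ by at most $C\eta([F]_{s,B}+\|F\|_{C^m(B)})$, and (i) applies.

For (iii), put $a=th^2$ and fix an integer $k>s/2$. By Ehrling's inequality on $M$, the full Hölder norm of $f$ is at most $Ch^{-s}$. Mollify in charts at scale $\sqrt a$, using a kernel whose moments of orders $1,\dots,m$ vanish. This gives $f=f_1+f_2$ with $\|f_1\|_\infty\le Ct^{s/2}$ and $\|\Delta^kf_2\|_\infty\le Ct^{s/2}a^{-k}$. The semigroup contracts $L^\infty$, so $f^\flat=(I-e^{a\Delta})^kf$ satisfies

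$$\|f^\flat\|_\infty\le2^k\|f_1\|_\infty+a^k\|\Delta^kf_2\|_\infty\le Ct^{s/2}.$$

The bound on $f^\sharp=f-f^\flat$ follows from the spectral theorem and $\{1-(1-x)^k\}^2\le k^2x$ on $[0,1]$. □

**Lemma A.2** (Scaling of the variational problem)**.** *Every admissible $F$ satisfies*

$$\int C_F^2\ge\tau\,(\mathbb E|F(0)|^r)^{\beta/r},$$

*and $0<\tau<\infty$.*

*Proof.* The map $F\mapsto A\,F(\cdot/A^{1/s})$ preserves admissibility. It multiplies $\mathbb E|F(0)|^r$ by $A^r$ and $\int C_F^2$ by $A^\beta$, which proves the inequality. Small disjoint smooth bumps with independent signs on a uniformly shifted lattice give a nonzero admissible field with compactly supported $C_F$. Hence $\tau<\infty$.

Choose $\omega\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,m$. Taylor's formula gives $|F-\omega*F|\le c_0$ for every admissible $F$. Scale $F$ so that $(\mathbb E|F(0)|^r)^{1/r}=2c_0$. Since $r\le2$,

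$$c_0^2\le\mathbb E\{(\omega*F)(0)\}^2\le\|\omega\|_1\|\omega\|_2\|C_F\|_2.$$

Hence $\tau>0$. □

The next lemma follows the martingale method of Hall (1984).

**Lemma A.3** (Expansion of the statistic)**.** *Fix $L$, and let $h\to0$ and $n^2h^d\to\infty$. Let $\|b\|_*=1$ and $p+q=2p_0$, where $b,p,q$ may depend on $n$. Put*

$$\delta=p-q,\qquad\sigma_n^2=2n^2h^{-d},\qquad\vartheta_n=\binom n2\frac{\langle K_b\delta,\delta\rangle}{\sigma_n},\qquad e_n^2=nh^d\|\delta\|_2^2.$$

*Then $\mathbb E\operatorname{tr}\boldsymbol\Sigma_n\le C\sigma_n^2(1+e_n^2)$ and, for some $\zeta_n\Rightarrow N(0,1)$,*

$$\frac{b^\top\boldsymbol S_n}{\sigma_n}=\vartheta_n+\zeta_n+O_{\mathbb P}(e_n),\qquad\frac{(b^\top\boldsymbol\Sigma_nb)^{1/2}}{\sigma_n}=1+o_{\mathbb P}(1)+O_{\mathbb P}(e_n).$$

*Proof. Step 1: moments.* Write $\nu=h^{-d}$ and $K=K_b$. The vector $b$ is bounded and $p,q\le2\|p_0\|_\infty$. By (4) and continuity of $p_0$,

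$$|K|\le C\nu,\qquad\sup_x\int|K(x,y)|\,dy\le C,\qquad\iint K^2\,p_0\otimes p_0=\nu\{1+o(1)\}.$$

Decompose $H=b^\top\boldsymbol H$ as $\mu+H_1(z)+H_1(z')+\bar H(z,z')$, where $H_1$ is centered and $\bar H$ is centered in each argument. Here $\mu=\langle K\delta,\delta\rangle$ and $\mu+H_1(x,y)=K\delta(x)-K\delta(y)$. Thus $|H-\bar H|\le C$, and the Schur test gives $\mu^2+\mathbb EH_1^2\le C\|\delta\|_2^2$.

The four squares in $\mathbb EH^2$ sum to $4\iint K^2p_0\otimes p_0$. Each cross term is $O(1)$, because it contains a variable that occurs in only one factor. Therefore

$$\mathbb E\bar H^2=4\nu\{1+o(1)\},\qquad|\bar H|\le C\nu,\qquad\sup_z\mathbb E|\bar H(z,Z)|\le C.\tag{5}$$

*Step 2: the degenerate part.* Let $\bar H_{uv}=\bar H(Z_u,Z_v)$ and $\bar D_v=\sum_{u<v}\bar H_{uv}$. Then

$$\sum_v\bar D_v^2=\sum_{u<v}\bar H_{uv}^2+2\sum_{u<u'<v}\bar H_{uv}\bar H_{u'v}.$$

By (5), the first sum has mean $\sigma_n^2\{1+o(1)\}$ and variance at most $C(n^2\nu^3+n^3\nu^2)$.

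For the second, put $\Gamma(z,z')=\mathbb E\bar H(z,Z)\bar H(z',Z)$. Then $\mathbb E\Gamma^2\le\sup|\Gamma|\cdot\mathbb E|\Gamma|\le C\nu$. The terms $\Gamma(Z_u,Z_{u'})$ are orthogonal over pairs, and the remainders $\bar H_{uv}\bar H_{u'v}-\Gamma(Z_u,Z_{u'})$ are orthogonal over triples. The second sum thus has second moment at most $C(n^4\nu+n^3\nu^2)$.

Both bounds are $o(\sigma_n^4)$, so $\sum\bar D_v^2/\sigma_n^2\to1$ in probability. Conditioning on $Z_v$ also gives $\sum\mathbb E\bar D_v^4\le C(n^2\nu^3+n^3\nu^2)=o(\sigma_n^4)$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) yields $\zeta_n=\sum\bar D_v/\sigma_n\Rightarrow N(0,1)$.

*Step 3: the remainder.* We have

$$R_v:=b^\top\boldsymbol D_v-\bar D_v=(v-1)\{\mu+H_1(Z_v)\}+\sum_{u<v}H_1(Z_u).$$

Hence $\sum R_v=\binom n2\mu+(n-1)\sum H_1(Z_v)$. Both the variance of this sum and $\mathbb E\sum R_v^2$ are at most $Cn^3\|\delta\|_2^2\le C\sigma_n^2e_n^2$. The two expansions follow, the second by the triangle inequality in $\mathbb R^n$. The same moment bounds applied to each coordinate give the trace bound. □

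The proof uses only (4), continuity of the weights, boundedness of $b$, and finiteness of the set of positive times $t$.

## B PROOF OF THE SHARP KERNEL INEQUALITY

For a function $A\ge0$ with $\int_MA^r=1$, Hölder's inequality gives

$$\int_MA^\beta p_0^{-2}\ge\|p_0\|_\gamma^{-2},\tag{6}$$

with equality when $A\propto p_0^{2/(\beta-r)}$.

*Proof of Proposition 3.1(a).* Fix $0<c<c_*$. We first show that, for some $L$ and all small $h$,

$$\sup_{\|b\|_*\le1}\ \inf_{f\in\mathcal F_h}\langle K_bf,f\rangle>c.\tag{7}$$

*Step 1: duality.* Otherwise, for every $L$, (7) fails at some $h=h(L)<1/L$. Its left side is the dual-norm distance from zero to the convex hull of the vectors $(\langle K_{it}f,f\rangle)_{i,t}$, $f\in\mathcal F_h$. Hence there is a random function $f_L$, with finitely many values in $\mathcal F_h$, such that

$$|\mathbb E\langle K_bf_L,f_L\rangle|\le(c+1/L)\|b\|_*\qquad\text{for all }b\in\mathbb R^{L^2}.\tag{8}$$

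*Step 2: uniform integrability.* Taking $K_b=k_{th^2}$ in (8) gives, for each integer $t$,

$$\limsup_L\mathbb E\langle e^{th^2\Delta}f_L,f_L\rangle\le c\,\|p_0\|_2(8\pi t)^{-d/4}.$$

By Lemma A.1(iii), $f_L$ is therefore, for large $L$, the sum of a function bounded by $Ct^{s/2}$ and one with mean square $O(t^{-d/4})$. Since $t$ is arbitrary, $f_L(X)^2$ is uniformly integrable when $X$ is independent and uniform on $M$.

*Step 3: magnification.* Let $O$ be a uniform orthonormal frame at $X$ and put

$$F_L(z)=f_L(\exp_X(hOz)).$$

Moving along a geodesic while parallel transporting the frame preserves the uniform law on frames. In particular, each $F_L(z)$ has the law of $f_L(X)$.

The rescaled normal-coordinate metrics converge smoothly to the Euclidean metric, uniformly in the frame. By Lemma A.1(ii), every ball $B$ has

$$[F_L]_{s,B}\le1+o(1)\big(1+\|F_L\|_{L^1(B)}\big).$$

With Lemma A.1(i) and the Arzelà–Ascoli theorem, this makes $(X,F_L)$ tight in $M\times C^m_{\rm loc}(\mathbb R^d)$. Pass to a subsequential limit $(X,F)$. Then $[F]_s\le1$ almost surely.

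The law of $(X,F)$ is invariant under orthogonal transformations of $z$. It is also invariant under translations. Indeed, move the frame to $\exp_X(hOz_0)$. This preserves the joint law, moves the base point by $o(1)$, and replaces $F_L(z)$ by $F_L(z+z_0+o(1))$ locally uniformly. Using countable dense sets of transformations, we conclude that, for almost every $x$, the conditional law of $F$ given $X=x$ is admissible and isotropic.

Let $C_x$ be its second-moment function and put $A(x)^r=\mathbb E\{|F(0)|^r\mid X=x\}$. Uniform integrability and $r\le2$ give $\int A^r=1$ and $\int C_x(0)\,dx<\infty$.

*Step 4: identification of the covariance.* For fixed $i$ and $t$,

$$\mathbb E\langle K_{it}f_L,f_L\rangle\to\int_M\int_{\mathbb R^d}\varphi_i(x)G_t(z)C_x(z)\,dz\,dx.$$

To see this, split the double integral at distance $Th$. The near part converges by (4) and uniform integrability. The far part is uniformly small for large $T$, by (4) and the Schur test.

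By (8) and the Riesz theorem, there is a function $\tilde C_x(z)$, radial in $z$, that has the same pairings with all $\varphi_iG_t$ and satisfies $\iint\tilde C_x^2p_0^{-2}\le c^2$. The eigenfunctions span a dense subspace of $C(M)$. So, for almost every $x$,

$$\int G_t\,(C_x-\tilde C_x)=0\qquad\text{for all integers }t\ge1.$$

By the theorems of Bochner and Plancherel, the Fourier transform of $C_x-\tilde C_x$ times $e^{-|\xi|^2}$ is a finite radial signed measure. It annihilates all polynomials in $e^{-|\xi|^2}$ and therefore vanishes. Thus $C_x=\tilde C_x$. Lemma A.2 and (6) now give

$$c^2\ge\int_Mp_0^{-2}\int_{\mathbb R^d}C_x^2\ \ge\ \tau\int_MA^\beta p_0^{-2}\ \ge\ c_*^2.$$

This contradiction proves (7).

*Step 5: the extra term.* Lemma A.1(iii) gives $\|f\|_2^2\le C+C\langle e^{h^2\Delta}f,f\rangle$ on $\mathcal F_h$. Take $c=(1-\epsilon/2)c_*$ in (7), add a sufficiently small fixed multiple of $k_{h^2}$ to the kernel, and normalize. □

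*Proof of Proposition 3.1(b). Step 1: a bounded random patch.* Choose an admissible $F$ with $\mathbb E|F(0)|^r=1$ and $\int C_F^2\le(1+\epsilon)\tau$. Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int\chi^r\ge1-\epsilon$. With $\chi_T=\chi(\cdot/T)$ and an independent uniform sign $\xi$, put

$$\bar F=\frac{\int\chi_TF}{\int\chi_T},\qquad\Omega_T=\left\{T^{-d}\int_{[0,T]^d}F^2\le T^s\right\},\qquad\phi=\xi\,\mathbf 1_{\Omega_T}\,\chi_T\,(F-\bar F).$$

The patch $\phi$ is symmetric in law and has integral zero. We claim that, for large $T$ and any realizations $\phi_j$,

$$\Big[\sum_{j\in\mathbb Z^d}\phi_j(\cdot-Tj)\Big]_s\le1+\epsilon,\qquad\mathbb E\|\phi\|_r^r>(1-2\epsilon)T^d,\qquad\mathbb E\langle\phi,\phi'\rangle^2\le(1+2\epsilon)\tau T^d,\tag{9}$$

where $\phi'$ is an independent copy.

On $\Omega_T$, the function $T^{-s}F(T\cdot)$ has seminorm at most one and $L^2$ norm at most $T^{-s/2}$ on the unit cube. By Lemma A.1(i), its $C^m$ norm tends to zero uniformly. The product rule shows that $T^{-s}\phi(T\cdot)$ has seminorm at most $1+o(1)$ and $C^m$ norm $o(1)$. The supports of its lattice translates are separated by a fixed gap. This proves the first claim.

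Since $C_F\in L^2$,

$$\mathbb E\bar F^2\le CT^{-d}\int_{[-T,T]^d}|C_F|=o(T^{-d/2}).$$

Also $\mathbb P(\Omega_T)\to1$, and the $F(z)$ are identically distributed. Hence $T^{-d}\mathbb E\|\phi\|_r^r\to\int\chi^r$, which proves the second claim.

For the third, write $\mathsf C(\phi)=\mathbb E\,\phi\otimes\phi$, so that $\mathbb E\langle\phi,\phi'\rangle^2=\|\mathsf C(\phi)\|_{\rm HS}^2$. For every $\eta>0$,

$$0\preceq\mathsf C(\phi)\preceq(1+\eta)\,\mathsf C(\chi_TF)+(1+1/\eta)\,\mathsf C(\chi_T\bar F).$$

Here $\|\mathsf C(\chi_TF)\|_{\rm HS}^2\le T^d\int C_F^2$ and $\|\mathsf C(\chi_T\bar F)\|_{\rm HS}=o(T^{d/2})$. The Hilbert–Schmidt norm is monotone on positive operators, so the claim follows.

Fix $T$ and convolve $\phi$ with a sufficiently narrow smooth probability density. This preserves (9), the zero integral and the support inside $(0,T)^d$. All realizations are now uniformly bounded in $C^{m+1}$.

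*Step 2: placement on the manifold.* Every point has a volume-preserving chart in which the metric is Euclidean at that point: in normal coordinates, replace $x_1$ by $\int_0^{x_1}\sqrt{\det g}$. Let $A$ attain equality in (6). Cover $M$, up to a null set, by finitely many disjoint open sets $U_i$ inside such charts. Take them so small that the metric is within $\eta$ of the identity, and $A$ and $p_0$ vary by a factor at most $1+\eta$, on each.

Let $A_i$ be a value of $A$ on $U_i$ and put $h^{(i)}=hA_i^{1/s}$. In the chart of $U_i$, set

$$f(x)=A_i\sum_j\phi_{ij}\big(x/h^{(i)}-Tj\big)$$

with independent patches, using only lattice cubes at distance at least $\sqrt h$ from the complement of $U_i$. These cubes are the cells, and they exhaust $U_i$ as $h\to0$. The structural properties and the derivative bounds in (b) follow.

*Step 3: the three estimates.* For small $h$, the bound on $h^m|\nabla^mf|$ does not depend on the charts. So there is $T'$, independent of $\eta$, such that pairs farther apart than $T'h$ have Hölder ratio at most $h^{-s}$. A closer pair with nonzero ratio lies in one $U_i$. There Lemma A.1(ii) and (9) bound the ratio by $\{1+\epsilon+C\eta+o(1)\}h^{-s}$.

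The summands of $\|f\|_r^r$ are independent and $O(h^d)$, so its variance tends to zero. Its mean is at least $(1-2\epsilon)\sum_iA_i^r\operatorname{vol}(U_i)-o(1)$.

Finally, $\mathbb Ef(x)f(y)=0$ across different cells, so

$$\mathbb E\left(\int\frac{ff'}{p_0}\right)^2=\iint\frac{\{\mathbb Ef(x)f(y)\}^2}{p_0(x)p_0(y)}\le(1+2\epsilon)\,\tau h^d\sum_i\frac{A_i^\beta\operatorname{vol}(U_i)}{\inf_{U_i}p_0^2}.$$

As $\eta\to0$, the two sums over $i$ tend to $1$ and $\|p_0\|_\gamma^{-2}$. For small $\eta$, all three required estimates thus hold up to factors $1+O(\epsilon)$. Multiply the amplitude and the scale by factors $1+O(\epsilon)$ to make the two norm constraints exact, and rename $\epsilon$. □

## C PROOFS OF ATTAINABILITY

Let $(p,q)\in\mathcal A(\rho,h)$. Then $\delta/\|\delta\|_r\in\mathcal F_h$. With $b$ from Proposition 3.1(a),

$$\langle K_b\delta,\delta\rangle\ge(1-\epsilon)c_*\rho^2+\eta\|\delta\|_2^2.$$

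In the notation of Lemma A.3, this gives

$$\vartheta_n\ge\{1-\epsilon-o(1)\}\sqrt{2\mathcal I(n,\rho,h)},\qquad e_n^2\le Ch^{d/2}\vartheta_n.\tag{10}$$

Uniformity follows by treating an arbitrary sequence of alternatives and passing to subsequences.

*Proof of attainability in Theorem 3.2.* Under the null, Lemma A.3 gives $T_n(b)\Rightarrow N(0,1)$. If $\vartheta_n$ is bounded, then $e_n\to0$ and $T_n(b)=\vartheta_n+\zeta_n+o_{\mathbb P}(1)$. If $\vartheta_n\to\infty$, then $1+e_n=o(\vartheta_n)$ and $T_n(b)\to\infty$ in probability. Thus, with $u=(1-\epsilon)\sqrt{2\mathcal I}$,

$$\liminf_n\inf_{\mathcal A(\rho_n,h_n)}\mathbb P\{T_n(b)>x\}\ge\Phi(u-x)\qquad\text{for every }x.\tag{11}$$

Take $x$ slightly above $z_{1-\alpha}$ and $\epsilon$ small. □

*Proof of Theorem 3.3(i).* Under $P=Q$, exchanging $X_v$ and $Y_v$ shows that $\boldsymbol D_v$ is symmetric given the past. Since $\cosh x\le e^{x^2/2}$, the process $\exp(b^\top\boldsymbol S_n-b^\top\boldsymbol\Sigma_nb/2)$ is a supermartingale for every $b$. Integrating over $b\sim N(0,I/\kappa)$ shows that $e^{Q_n(h,L,\kappa)}$ is a nonnegative supermartingale starting at one. Ville's inequality and a union bound over $(j,L)$ or $(j,L,k)$ prove the claim. □

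*Proof of Theorem 3.3(ii).* Let $h_j$ be the largest grid scale not exceeding $h$. Then $h_j/h\to1$ and $\mathcal A(\rho,h)\subset\mathcal A(\rho,h_j)$. Also $\log j\sim\log\log N$, and $j\le\log^2n$ for large $N$.

Choose $\epsilon$ with $(1-\epsilon)^2\theta>1$, and take $L$ and $b$ from Proposition 3.1(a) at scale $h_j$. The corresponding threshold in (1) or (2) is $\{1+o(1)\}\ell_N$. The ridge satisfies $\kappa\asymp\sigma_n^2/\log j$.

By (10), $\vartheta_n\to\infty$ and $e_n=o(\vartheta_n)$. The Cauchy–Schwarz inequality and Lemma A.3 give

$$\boldsymbol S_n^\top(\boldsymbol\Sigma_n+\kappa I)^{-1}\boldsymbol S_n\ge\frac{(b^\top\boldsymbol S_n)^2}{b^\top\boldsymbol\Sigma_nb+\kappa|b|^2}\ge\frac{\{1-o_{\mathbb P}(1)\}\,\vartheta_n^2}{\{1+O_{\mathbb P}(e_n)\}^2}.$$

The trace bound gives

$$\log\det(I+\boldsymbol\Sigma_n/\kappa)=O_{\mathbb P}\{\log\log j+\log(2+e_n)\},$$

and $\log\log j=o(\ell_N)$.

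If $e_n\to0$, then $Q_n\ge\{(1-\epsilon)^2\theta-o_{\mathbb P}(1)\}\ell_N$. If $e_n$ is bounded away from zero, (10) makes the quadratic form at least $e_n^2h^{-d}/O_{\mathbb P}(1)$. This dominates both the determinant term and $\ell_N\le N^{o(1)}$, because $h^{-d}\ge N^{a_1d}$. In either case the threshold is crossed at time $n$ with probability tending to one. □

## D PROOFS OF THE LOWER BOUNDS

Take $f$ from Proposition 3.1(b) and put

$$g=\frac{\rho f}{2p_0},\qquad p=p_0(1+g),\qquad q=p_0(1-g).$$

For small $\rho$ these are densities, and $(p,q)\in\mathcal A(\rho,h)$ with probability tending to one. Let $\mathbb P_1$ be the resulting mixture law of $n$ pairs. Let $\Lambda$ be its likelihood ratio with respect to the null law $\mathbb P_0$.

**Lemma D.1** (Rényi bound)**.** *If $h\to0$, $\rho\to0$ and $n\rho^2h^d\to0$, then, for $0<\lambda\le1$,*

$$\log\mathbb E_1\Lambda^\lambda\le\lambda(1+\lambda)\,\{(1+\epsilon)^2+o(1)\}\,\mathcal I(n,\rho,h).$$

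*Proof.* Let cell $j$ have null mass $\pi_j\le Ch^d$ and contain $N_j$ of the $2n$ observations. Let $g_j$ be the part of $g$ on that cell, and put $y_j=\int g_jg_j'p_0$ for an independent copy $g'$. The $y_j$ are independent and symmetric, with $|y_j|\le C\rho^2\pi_j$. Proposition 3.1(b) gives

$$n^2\sum_j\mathbb Ey_j^2\le(1+\epsilon)^2\,\mathcal I(n,\rho,h).$$

By independence of the patches, $\Lambda=\prod_j\Lambda_j$, where $\Lambda_j$ is the prior mean of $\prod_v\{1+g_j(X_v)\}\{1-g_j(Y_v)\}$. Condition, under $\mathbb P_0$, on which observations fall in which cells. The $\Lambda_j$ are then independent with mean one and variance

$$V_j(N_j)=\mathbb E(1+y_j/\pi_j)^{N_j}-1.$$

By symmetry of $y_j$, the function $V_j$ is nondecreasing.

Averaging over the sign of $g_j$ and using the arithmetic–geometric mean inequality gives $\Lambda_j\ge\varpi^{-N_j}$, where $\varpi=(1-C\rho^2)^{-1/2}$. Taylor's formula for $x^{1+\lambda}$ at $x=1$ therefore bounds the conditional mean of $\Lambda_j^{1+\lambda}$ by

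$$1+\tfrac12\lambda(1+\lambda)\,\varpi^{N_j}V_j(N_j).$$

Multinomial counts are negatively associated, so the mean of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the means (Joag-Dev and Proschan, 1983). Since $\mathbb E_1\Lambda^\lambda=\mathbb E_0\Lambda^{1+\lambda}$,

$$\log\mathbb E_1\Lambda^\lambda\le\tfrac12\lambda(1+\lambda)\sum_j\mathbb E\,\varpi^{N_j}V_j(N_j).$$

Put $c_j=1+\pi_j(\varpi-1)$. The binomial generating function gives

$$\mathbb E\,\varpi^{N_j}V_j(N_j)=\mathbb E(c_j+\varpi y_j)^{2n}-c_j^{2n}\le c_j^{2n}\,\mathbb E\{\cosh(2n\varpi y_j)-1\}.$$

Because $n\rho^2h^d\to0$, the right side is $\{2+o(1)\}n^2\mathbb Ey_j^2$, uniformly in $j$. Summing proves the lemma. □

In both theorems, $\rho^4\asymp\mathcal I/(n^2h^d)\to0$ and $n\rho^2h^d\asymp(\mathcal Ih^d)^{1/2}\to0$ for the priors used below. The lemma therefore applies.

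*Proof of the lower bound in Theorem 3.2.* Jensen's inequality and $\lambda\downarrow0$ give

$$\limsup_n\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le(1+\epsilon)^2\mathcal I.$$

Let $\psi_n\in\{0,1\}$ be the decision of any level-$\alpha$ test, and take $b$ and $u$ from (11). The pair $(T_n(b),\psi_n)$ is tight under $\mathbb P_0$. It is also tight under $\mathbb P_1$, because $\mathbb E_0\Lambda^2$ is bounded.

Let $\mathbb Q_0$ and $\mathbb Q_1$ be subsequential limit laws of this pair, denoted $(T,\psi)$. Under $\mathbb Q_0$, $T$ is standard normal. Lower semicontinuity gives $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le(1+\epsilon)^2\mathcal I$. In particular, $T$ is $\mathbb Q_1$-integrable, and (11) gives $\mathbb E_{\mathbb Q_1}T\ge u$.

Define $d\mathbb Q_*=e^{uT-u^2/2}d\mathbb Q_0$. Then

$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_*)=\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)-u\,\mathbb E_{\mathbb Q_1}T+u^2/2\le4\epsilon\mathcal I.$$

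The Neyman–Pearson lemma gives $\mathbb Q_*(\psi=1)\le\Phi(u-z_{1-\alpha})$. By Pinsker's inequality,

$$\mathbb Q_1(\psi=1)\le\Phi(u-z_{1-\alpha})+\sqrt{2\epsilon\mathcal I}.$$

Worst-case power is at most mixture power plus $o(1)$. Letting $\epsilon\downarrow0$ completes the proof. □

*Proof of Theorem 3.3(iii).* We use truncated second moments, in the manner of Ingster and Suslina (2003). Write $\ell=\ell_N$.

*Step 1: a grid of priors.* Take a geometric grid of scales with ratio $\lceil\ell\rceil^4$. In the sequential problem, take its product with a grid of horizons having the same ratio. Each axis has order $\log N/\log\ell$ points, so the resulting set $\mathcal G$ satisfies

$$\log(|\mathcal G|/\alpha)=\ell-o(\ell).$$

For $a=(n_a,h_a)\in\mathcal G$, choose $\rho_a$ with $\mathcal I(n_a,\rho_a,h_a)=\theta\ell$. Let $\Lambda_a$ be the corresponding likelihood ratio at time $n_a$.

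Choose $\epsilon,\lambda,\theta'$ with $(1+\lambda)(1+\epsilon)^2\theta<\theta'<1$, and put $\tilde\Lambda_a=\Lambda_a\mathbf 1\{\Lambda_a\le e^{\theta'\ell}\}$. Lemma D.1 and Markov's inequality give, uniformly in $a$,

$$\mathbb E_0\tilde\Lambda_a\to1,\qquad\mathbb E_0\tilde\Lambda_a^2\le e^{\theta'\ell}.$$

*Step 2: different priors are nearly uncorrelated.* For $a\ne a'$, use subscripts min and max for the two horizons and the two scales. With independent $g,g'$ from the two priors,

$$\mathbb E_0\Lambda_a\Lambda_{a'}=\mathbb E\left(1+\int gg'p_0\right)^{2n_{\min}}\le\mathbb E\exp(\xi^\top\mathsf A\xi').$$

Here $\xi,\xi'$ are independent sign vectors and $\mathsf A_{jk}=2n_{\min}\int g_jg_k'p_0$. Intersections of cells have volume at most $Ch_{\min}^d$ and total volume at most $\operatorname{vol}(M)$. Hence

$$\|\mathsf A\|_{\rm F}^2\le Cn_{\min}^2\rho_a^2\rho_{a'}^2h_{\min}^d\le C\ell\,\frac{n_{\min}}{n_{\max}}\left(\frac{h_{\min}}{h_{\max}}\right)^{d/2}\le\frac C\ell.$$

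The inequality $\cosh x\le e^{x^2/2}$ allows each sign vector in turn to be replaced by a standard Gaussian vector. Conditional on $\mathsf A$, the exponential moment is thus at most $\det(I-\mathsf A\mathsf A^\top)^{-1/2}\le(1-\|\mathsf A\|_{\rm F}^2)^{-1/2}$. Therefore $\mathbb E_0\tilde\Lambda_a\tilde\Lambda_{a'}\le1+o(1)$ uniformly.

*Step 3: average power.* Let $\bar\Lambda$ be the average of the $\tilde\Lambda_a$. Steps 1 and 2 give

$$\mathbb E_0(\bar\Lambda-1)^2\le e^{\theta'\ell}/|\mathcal G|+o(1).$$

Let $E$ be the event that the test ever rejects, so that $\mathbb P_0(E)\le\alpha$. Under prior $a$, the probability of rejecting by time $n_a$ is at most $\mathbb E_0\mathbf 1_E\Lambda_a$. Its average over $a$ is therefore at most

$$\mathbb E_0\mathbf 1_E\bar\Lambda+o(1)\le\alpha+\left\{\alpha e^{\theta'\ell}/|\mathcal G|+o(1)\right\}^{1/2}+o(1)=\alpha+o(1).$$

Each prior lies in its class with probability tending to one, uniformly in $a$. This proves the claim. □

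## E PROOFS FOR SMOOTHNESS, GEOMETRY AND LOCALIZATION

*Proof of Corollary 3.4.* Fix a noninteger $s$ and $\epsilon>0$. We claim that Proposition 3.1 holds uniformly over exponents $s'$ in a neighborhood of $s$, with the constant $c_*(s)$.

For (a), run the contradiction argument with exponents $s_L\to s$. The constants in Lemma A.1 are locally uniform in the exponent, and the limiting field still has $[F]_s\le1$.

For (b), the increment of $\nabla^mf$ over distance $vh$ is at most $h^{-m}\min(2C,v^{s-m},Cv)$. This is at most $\{1+o(1)\}h^{-m}v^{s'-m}$ as $s'\to s$, uniformly in $v$. A slight change of scale removes the extra factor.

Suppose a kernel as in (a) and a random function as in (b) have the same exponent. Then

$$\mathbb E\langle K_bf,f\rangle\le\left(\iint K_b^2\,p_0\otimes p_0\right)^{1/2}\left\{\mathbb E\left(\int\frac{ff'}{p_0}\right)^2\right\}^{1/2}.$$

Letting $h\to0$ shows that any constant valid in (a) is at most any constant valid in (b). Compare the claim with Proposition 3.1 at $s'$, in both directions. It follows that $c_*$ is continuous at $s$.

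Separation $c\rho_n^*(s)$ gives $\mathcal I=c^\beta\log\log n$ and $h=n^{-2/(4s+d)+o(1)}$. For $c>1$, cover $J$ by finitely many of these neighborhoods and apply the proof of Theorem 3.3(ii) on each.

For $0<c<1$, take one small interval of exponents. The scale is continuous in the exponent and covers a range $[n^{-a_2},n^{-a_1}]$ with $0<a_1<a_2<2/d$. Assign to each grid scale an exponent that produces it, and apply the proof of Theorem 3.3(iii) with $\theta=\sup_{s\in J}c^\beta<1$. That proof uses only $\mathcal I\le\theta\ell_N$. □

*Proof of Corollary 3.5.* The level proof applies to any symmetric kernels, and dividing $\alpha$ by $D$ changes the thresholds by a constant.

Consider the run with the true dimension. Chordal and geodesic distances are equivalent on $M$, and their ratio tends uniformly to one at the diagonal. The ambient Gaussian kernel therefore satisfies (4). By the Schur test, at each time $th^2$ it differs from the heat kernel by $o(1)$ in operator norm.

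Approximate the finitely many eigenfunctions in Proposition 3.1(a) uniformly by polynomials. The resulting kernel lies in a fixed finite part of the new dictionary and has bounded coefficients. Its operator and its variance norm are arbitrarily close to those of $K_b$, and the term $\eta\|f\|_2^2$ absorbs the operator error. So Proposition 3.1(a) holds for the new dictionary. Lemma A.3 and the proof of Theorem 3.3(ii) apply unchanged. □

*Proof of Proposition 3.6.* Normalize the kernel $K$ so that its variance norm $\|\cdot\|_*$ is one. Its profile does not depend on $x$, so (4) gives

$$\|K\|_{\rm HS}=\{1+o(1)\}\,h^{-d/2}\operatorname{vol}(M)^{1/2}/\|p_0\|_2.$$

Take $f$ from Proposition 3.1(b) applied to the uniform density. Then

$$\mathbb E\langle Kf,f\rangle\le\|K\|_{\rm HS}\{\mathbb E\langle f,f'\rangle^2\}^{1/2}\le\{1+\epsilon+o(1)\}\,\mathrm{eff}(p_0)\,c_*.$$

The variable $\langle Kf,f\rangle$ is uniformly bounded, and $\mathbb P(\|f\|_r\ge1)\to1$. Some realization with $\|f\|_r\ge1$ therefore satisfies the same bound up to $o(1)$.

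For this realization, the pair $p_0\pm\rho_nf/2$ belongs to $\mathcal A(\rho_n,h_n)$. It has $e_n\to0$ and

$$\vartheta_n\le(1+\epsilon)\,\mathrm{eff}(p_0)\sqrt{2\mathcal I}+o(1).$$

Apply Lemma A.3 and let $\epsilon\downarrow0$. □
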